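# Online Region Prediction with Teachers Who See the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transductive Confidence Machine (a full conformal predictor) is known to keep its long-run error rate under many schedules of delayed and missing labels, provided the schedule is independent of the data. In applications, the time needed to obtain a label usually depends on the object and on the label itself. We remove the independence assumption while leaving the predictor unchanged and its underlying algorithm arbitrary. For teachers who treat each example separately, we find a necessary and sufficient condition for all Transductive Confidence Machines to be calibrated in probability. If the teacher's rule does not change with time, finite delays never destroy almost sure calibration, however heavy their tails. Delays of finite mean also preserve the rate of uncertain predictions, and no delay distribution of infinite mean guarantees this. Both rates are preserved by every stationary teacher with a finite backlog, such as a stable queue.

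## Contents

1. Introduction
2. Preliminaries
3. Main Results
4. Remarks on the conditions of the theorems

## 1 Introduction

A region predictor is shown a sequence of objects and answers each with a set of candidate labels. It makes an error if the set misses the true label, and its answer is *uncertain* if the set has more than one element. When the examples are i.i.d. and every label is disclosed at once, a Transductive Confidence Machine (TCM) errs with limiting frequency equal to the chosen significance level, whatever learning algorithm it is built from [11].

Ryabko, Vovk and Gammerman [8] asked what remains of this with a real teacher, who discloses labels late or never. They gave sufficient conditions for the rates of errors and of uncertain predictions to be preserved. Nouretdinov and Vovk [7] showed that, if labels arrive at trials $n_1<n_2<\cdots$, all TCMs are calibrated in probability exactly when $n_{k+1}/n_k\to1$; see also [12, Chapter 4]. In all these results the teacher chooses the schedule without looking at the data.

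Real teachers seldom do so. A default on a loan becomes known sooner than a repayment, and a difficult image keeps an expert busy for longer than an easy one. The available examples are then a biased sample. They are not exchangeable with the test example, and the existing proofs do not apply.

Here is a simple case of what we prove. Let every label arrive after a finite delay, which is an arbitrary function of the object, the label and some private randomness. Then every TCM stays well calibrated (Theorem 2). If the mean delay is finite, the number of uncertain predictions in $n$ trials differs by $o(n)$ from the number made with immediate feedback (Theorem 3). The predictor needs no knowledge of the delay mechanism.

The main result, Theorem 1, allows the teacher's rule to change arbitrarily with time. Calibration of all TCMs turns out to depend only on the expected amount of feedback at each point of the example space. That amount must be asymptotically the same at almost all points, and it must keep being renewed at almost all points. For a teacher who ignores the data this is the criterion of [7].

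The closest other work gives guarantees of different kinds. Weighted conformal prediction [9] corrects a known bias, and [1] bounds the probability of a single error when exchangeability fails. Such bounds do not control the frequency of errors, because the error probability of a TCM given its training set can be far from nominal even for i.i.d. data [2]. Methods that adjust a threshold in response to past errors have been extended to delayed [3] and intermittent [13] feedback, but they change the predictor. Outcome-dependent feedback is examined experimentally in [10]. We know of no earlier calibration theorem for arbitrary TCMs with a teacher who sees the labels.

## 2 Preliminaries

The examples $z_i=(x_i,y_i)$ are drawn independently from a distribution $P$ on a standard Borel space $\mathbf Z=\mathbf X\times\mathbf Y$. The random numbers $\tau_i$ (the predictor's) and $\omega_i$ (the teacher's) are uniform on $[0,1]$ and independent of each other and of the examples. The significance level $\delta\in(0,1)$ is fixed.

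A *bag* is a finite multiset of examples. We write $|B|$ for its size, $B(A)$ for the number of its elements in $A\subseteq\mathbf Z$, and $B\pm z$ for the result of adding or removing one copy of $z$. The bag of $z_1,\dots,z_n$ is denoted by $S_n$.

An *invariant region predictor* maps a bag, an object and a random number to a set $\Gamma(B,x,\tau)\subseteq\mathbf Y$. Its errors and uncertain predictions are assumed to be measurable events. With immediate feedback it outputs $\Gamma(S_{n-1},x_n,\tau_n)$ at trial $n$. Let $\mathrm{Err}_n(\Gamma)$ and $\mathrm{Unc}_n(\Gamma)$ count its errors and uncertain predictions in the first $n$ trials. The predictor is *well calibrated* if $\mathrm{Err}_n/n\to\delta$ almost surely, and *calibrated in probability* if the convergence holds in probability. Following [8], put
$$U(\Gamma)=\Big[\liminf_n \mathrm{Unc}_n(\Gamma)/n,\ \limsup_n \mathrm{Unc}_n(\Gamma)/n\Big].$$

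A TCM is specified by a measurable real function $\alpha(B,z)$, its *strangeness measure*. Given $B$ and $z$, each $u\in B+z$ receives the score $\alpha_u=\alpha(B+z-u,u)$, and
$$p(B,z,\tau)=\frac{\#\{u:\alpha_u>\alpha_z\}+\tau\,\#\{u:\alpha_u=\alpha_z\}}{|B|+1}.$$
The TCM outputs $\{y:p(B,(x,y),\tau)>\delta\}$. Its excess error probabilities are
$$h(B,z)=\mathbb P_\tau\{p(B,z,\tau)\le\delta\}-\delta,\qquad H(B)=\int h(B,z)\,P(dz).$$
Both are at most 1 in absolute value. If $z$ is drawn uniformly from a fixed bag $B$, then $p(B-z,z,\tau)$ is uniform on $[0,1]$. Therefore
$$\sum_{z\in B}h(B-z,z)=0\quad\text{for every bag }B.\tag{1}$$
Our positive results use no other property of TCMs.

## 3 Main Results

A *teacher* is a sequence of random times $T_i\in\{i,i+1,\dots\}\cup\{\infty\}$. The label $y_i$ is disclosed at the end of trial $T_i$, and its *delay* is $D_i=T_i-i$. The bag available at trial $n$ is
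$$B_n=\{z_i: i\ge1,\ T_i<n\}.$$
The taught predictor $\Gamma^T$ outputs $\Gamma(B_n,x_n,\tau_n)$. Its errors and uncertain predictions are counted at all trials, including those whose labels are never disclosed.

A teacher is *memoryless* if $T_i$ is a measurable function of $(i,z_i,\omega_i)$. For such a teacher define
$$\lambda_n(z)=\sum_{i<n}\mathbb P(T_i<n\mid z_i=z),\qquad s_n=\int\lambda_n\,dP,\qquad \rho_n=\int\Big|\frac{\lambda_n}{s_n}-1\Big|\,dP,$$
with $\rho_n=0$ if $s_n=0$. Thus $\mathbb E B_n(A)=\int_A\lambda_n\,dP$, and $s_n$ is the expected number of known labels.

To define stationary teachers, extend $\zeta_i=(z_i,\tau_i,\omega_i)$ to an i.i.d. sequence indexed by $\mathbb Z$. A teacher is *stationary* if $D_i=\varphi((\zeta_{i+j})_{j\in\mathbb Z})$ for a single measurable function $\varphi$. Its *backlog* at trial $n$ is $\mathcal D_n=\{d\ge1:D_{n-d}\ge d\}$, the set of ages of the examples still waiting for their labels.

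The following teachers illustrate the definitions.

**Blind teacher.** The times $T_i$ are constants. This memoryless teacher covers all those of [7, 8].

**Homogeneous teacher.** Here $D_i=\varphi(z_i,\omega_i)$. This teacher is both memoryless and stationary. By the Borel–Cantelli lemmas, its backlog is almost surely finite if and only if $\mathbb E D_1<\infty$.

**Tiring teacher.** The chance of an answer and the distribution of the delay depend on the example and deteriorate with $i$. This teacher is memoryless.

**Queueing teacher.** An expert labels the examples in order of arrival and spends time $c(z_i)$ on the $i$th, where $\int c\,dP<1$. In the stationary regime of the queue this is a stationary teacher with finite backlog. In general it is not memoryless.

**Theorem 1.** *Let the teacher be memoryless, with $s_n\to\infty$, and let $P$ have no atoms. Then $\Gamma^T$ is calibrated in probability for every TCM $\Gamma$ if and only if the feedback is representative,*
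$$\frac1N\sum_{n\le N}\rho_n\to0,\tag{R}$$
*and fresh,*
$$\lambda_{\lceil cn\rceil}-\lambda_n\to\infty\ \text{ in $P$-measure, for every }c>1.\tag{F}$$
*The absence of atoms is needed only for the necessity of* (F).

**Theorem 2.** *Let the teacher be homogeneous, and suppose that $\pi(z)=\mathbb P(D_1<\infty\mid z_1=z)$ is not almost everywhere zero. Then $\Gamma^T$ is well calibrated for every TCM $\Gamma$ if and only if $\pi$ is almost everywhere constant. In particular, this holds whenever the delays are finite.*

**Theorem 3.**

(a) *Let the teacher be stationary with almost surely finite backlog. Then, for every bounded measurable function $\ell$,*
$$\frac1N\sum_{n\le N}\big(\ell(B_n,z_n,\tau_n)-\ell(S_{n-1},z_n,\tau_n)\big)\to0\quad\text{a.s.}$$
*Consequently $U(\Gamma^T)=U(\Gamma)$ almost surely for every invariant predictor $\Gamma$, and $\Gamma^T$ is well calibrated for every TCM $\Gamma$.*

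(b) *For every distribution on $\{0,1,\dots\}$ with infinite mean there are a distribution $P$, a homogeneous teacher with that delay distribution, and a TCM $\Gamma$ such that, almost surely,*
$$\liminf_n\mathrm{Unc}_n(\Gamma)/n=0,\qquad \lim_n\mathrm{Unc}_n(\Gamma^T)/n=1-\delta.$$

We begin the proofs with a reduction used in [8]. Suppose $B_n$ is determined by the trials before $n$, as it is for a memoryless teacher. Then the martingale strong law gives
$$\frac{\mathrm{Err}_N(\Gamma^T)}N-\delta-\frac1N\sum_{n\le N}H(B_n)\to0\quad\text{a.s.}\tag{2}$$
So calibration in probability is equivalent to the convergence of $N^{-1}\sum_{n\le N}H(B_n)$ to zero in $L^2$.

One might try to show that $H(B_m)$ and $H(B_n)$ are nearly orthogonal whenever much feedback arrives between $m$ and $n$. This is false (see Section 4). We show instead that, among any three well separated times, some two give nearly orthogonal values. Ramsey's theorem then completes the argument.

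### 3.1 Removing a trial

An *array* is a finite family of independent trials. Trial $i$ produces an example $z_i\sim P$ and a status, which is *old*, *new* or *absent* and may depend on $z_i$. Let $B$ and $C$ be the bags of old and new examples. Put
$$p_i(z)=\mathbb P(i\text{ is old}\mid z_i=z),\qquad \lambda=\sum_ip_i,\qquad s=\int\lambda\,dP.$$
A trial is *sure* if it is old with probability one.

We work with sequences of arrays and suppress the index of the sequence; all limits refer to that index. A sequence is *regular* if its number $L$ of sure trials tends to infinity. In that case one of the sure trials is given the number 0. A sequence is *balanced* if $s\to\infty$ and $\int|\lambda/s-1|\,dP\to0$.

Pairs of bags can be added, so finite signed measures on such pairs can be convolved. We write convolution as a product. It is commutative, and the total variation norm satisfies $\|\mu\mu'\|\le\|\mu\|\,\|\mu'\|$. We use the following notation.

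- $\mu\approx\mu'$ means $\|\mu-\mu'\|\to0$.
- $\Xi$ is the law of $(B,C)$. The laws after removing trial $i$, or trials $i$ and $j$, are $\Xi_i$ and $\Xi_{ij}$.
- $[f]$ is the image of the measure $f\,dP$ under $z\mapsto(\{z\},\varnothing)$.
- $\theta=[1]$ is the law of the contribution of a sure trial to $(B,C)$.

Let $\psi_i$ be a square-integrable random variable determined by trial $i$. Define the measure $\mu_i(\cdot)=\mathbb E(\psi_i;\ \text{the contribution of trial }i\text{ lies in }\cdot\,)$. Then $\sum_i\mu_i\Xi_i$ is the measure $\mathbb E(\sum_i\psi_i;\,(B,C)\in\cdot\,)$, and independence gives
$$\Big\|\sum_i\mu_i\Xi_i-\Big(\sum_i\mathbb E\psi_i\Big)\Xi\Big\|\le\mathbb E\Big|\sum_i(\psi_i-\mathbb E\psi_i)\Big|\le\Big(\sum_i\mathbb E\psi_i^2\Big)^{1/2}.\tag{3}$$
For an array of $l$ sure trials and $\psi_i=f(z_i)/l$ this reads
$$\Big\|\Big([f]-\theta\int f\,dP\Big)\theta^{l-1}\Big\|\le\frac{\|f\|_{L^2(P)}}{\sqrt l}.\tag{4}$$

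We need three estimates for the effect of removing a trial. In them $\gamma>0$ and $w_i\ge0$ are numbers.

First, if every trial in a set $I$ is absent with probability at least $\gamma$, then
$$\Big\|\sum_{i\in I}w_i(\Xi_i-\Xi)\Big\|\le\Big(\frac1\gamma\sum_{i\in I}w_i^2\Big)^{1/2}.\tag{5}$$
This is (3) with $\psi_i=w_i\mathbf 1\{i\text{ is absent}\}/\mathbb P(i\text{ is absent})$.

Second, if $L\ge2$, every trial in $I$ is old with probability $a_i\ge\gamma$, and $\sum_{i\in I}w_i\le1$, then
$$\Big\|\sum_{i\in I}w_i(\Xi_i-\Xi_0)\Big\|\le\Big(\frac1\gamma\sum_{i\in I}w_i^2\Big)^{1/2}+\frac1{\sqrt{\gamma(L-1)}}.\tag{6}$$
Indeed, for $i\ne0$ we have $\Xi_i=\theta\,\Xi_{0i}$, and $\Xi_{0i}$ contains the factor $\theta^{L-2}$. By (4), $\Xi_i$ is within $(\gamma(L-1))^{-1/2}$ of $[p_i/a_i]\,\Xi_{0i}$. Now apply (3) to the array without trial 0, taking $\psi_i=w_i\mathbf 1\{i\text{ is old}\}/a_i$.

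Third, if trials $i$ and $j$ are each new with probability at least $1-2\gamma$, then
$$\|\Xi_i-\Xi_j\|\le8\gamma,\tag{7}$$
because the law of either contribution is within $4\gamma$ of the law of one new example drawn from $P$.

A *weighting* consists of events $E_i$, with $E_i$ determined by trial $i$, and a function $\psi\ge0$ on $\mathbf Z$. We require that $\sup\psi\to0$ and that the weights
$$w_i(z)=\psi(z)\,\mathbb P(E_i\mid z_i=z)$$
satisfy $W(z)=\sum_iw_i(z)\le1$. It follows that $\sum_iw_i(z)^2\le\sup\psi$. The weighting is *old*, *new* or *absent* if each $E_i$ implies that trial $i$ has that status. It is *full* if $\int W\,dP\to1$.

If $\kappa=\sum_i\mathbb P(E_i\mid z_i=\cdot\,)$ tends to infinity in $P$-measure, then $\psi=1/\max(\kappa,K)$ gives a full weighting when $K\to\infty$ slowly enough. The mixtures $\sum_iw_i(z)\Xi_i$ play the role of reduced Palm distributions, and the next lemma is our substitute for the Mecke equation of Poisson processes [5].

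**Lemma 1.** *In a regular sequence of arrays,*
$$\int\Big\|\sum_iw_i(z)(\theta\,\Xi_i-\Xi)\Big\|\,P(dz)\to0\quad\text{for every old weighting,}$$
$$\int\Big\|\sum_iw_i(z)(\Xi_i-\Xi)\Big\|\,P(dz)\to0\quad\text{for every absent weighting.}$$

**Proof.** Let $\gamma\to0$ so slowly that $\gamma L\to\infty$ and $\sup\psi/\gamma\to0$. Divide the trials into three classes: those absent with probability at least $\gamma$, the remaining ones that are old with probability at least $\gamma$, and all others. By the triangle inequality we may assume that $E_i$ is empty outside one class. Then (5), (6) or (7) gives
$$\sum_iw_i(z)\Xi_i\approx W(z)\Theta\quad\text{uniformly in }z,$$
where $\Theta$ is respectively $\Xi$, $\Xi_0$, or $\Xi_j$ for a trial $j$ of the third class.

Put $\beta=\int W\,dP$. The two integrals in the lemma equal $\beta\|\theta\Theta-\Xi\|+o(1)$ and $\beta\|\Theta-\Xi\|+o(1)$. Apply (3) with $\psi_i=\psi(z_i)\mathbf 1_{E_i}$, for which $\sum_i\mathbb E\psi_i=\beta$ and $\sum_i\mathbb E\psi_i^2\le\sup\psi$. For an old weighting we obtain
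$$\beta\,\Xi\approx\sum_i[w_i]\,\Xi_i\approx[W]\,\Theta\approx\beta\,\theta\Theta.$$
The second step comes from integrating the uniform approximation above. The third comes from (4), since $\Theta$ contains the factor $\theta^{L-1}$. For an absent weighting we obtain $\beta\,\Xi\approx\sum_i(\int w_i\,dP)\,\Xi_i\approx\beta\,\Theta$. ∎

**Lemma 2.** *Suppose that a regular balanced sequence of arrays has a full new weighting with*
$$\int\Big\|\sum_iw_i(z)\Xi_i-\Theta\Big\|\,P(dz)\to0,\tag{8}$$
*where $\Theta$ is either $\Xi$ or $\Xi_j$ for some trial $j$. Then $\mathbb E\,H(B)H(B+C)\to0$ for every TCM.*

**Proof.** We first show that the new examples can serve as a test set for $B$. Put
$$X=\sum_i\mathbf 1_{E_i}\,\psi(z_i)\,h(B,z_i),\qquad \Delta=\mathbb E\big|\mathbb E(X\mid B)-H(B)\big|.$$
A superscript $(i)$ will denote the same quantity for the array without trial $i$. On $E_i$ we have $B=B^{(i)}$. Hence, for $|g|\le1$,
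$$\mathbb E\,Xg(B)=\int\sum_iw_i(z)\,\mathbb E\big[h(B^{(i)},z)g(B^{(i)})\big]\,P(dz).$$
If all new examples are declared absent, the weighting becomes an absent weighting and $B$ is unchanged. Lemma 1 and fullness therefore show that the right side is $\mathbb E\,H(B)g(B)+o(1)$, uniformly in $g$. Thus $\Delta\to0$.

Removing an arbitrary trial from each array leaves the sequence regular and the weighting full. So we also have $\max_i\Delta^{(i)}\to0$. Expand the first factor of $X(X-H(B))$ and use the bound $|X-X^{(i)}|\le\sup\psi$, valid on $E_i$. This gives
$$\big|\mathbb E\,X(X-H(B))\big|\le\sup\psi+\int\sum_iw_i(z)\Big|\mathbb E\big[h(B^{(i)},z)\big(X^{(i)}-H(B^{(i)})\big)\big]\Big|\,P(dz).$$
The right side is at most $\sup\psi+\max_i\Delta^{(i)}$. Also $|\mathbb E\,H(B)(X-H(B))|\le\Delta$. Therefore $\mathbb E(X-H(B))^2\to0$.

Now put $F_z(B,C)=h(B,z)H(B+C+z)$, and write $\mu(F_z)$ for its integral with respect to $\mu$. By what we have just proved and by (8),
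$$\begin{aligned}\mathbb E\,H(B)H(B+C)&=\mathbb E\,XH(B+C)+o(1)\\&=\int\sum_iw_i(z)\,\Xi_i(F_z)\,P(dz)+o(1)=\int\Theta(F_z)\,P(dz)+o(1).\end{aligned}$$

It remains to show that the last integral tends to zero. This step uses only regularity and balance, which survive the removal of a trial, so we may take $\Theta=\Xi$. Let $z'\sim P$ be an extra independent example. Apply (1) to $B+z'$, multiply by $H(B+C+z')$ and take expectations:
$$0=\int\Xi(F_z)\,P(dz)+\int\sum_ip_i(z)\,(\theta\,\Xi_i)(F_z)\,P(dz).$$
Divide by $s$, so that the first term becomes $o(1)$. In the second term, replacing $p_i/s$ by $p_i/\max(\lambda,s)$ costs at most $\int|\lambda/s-1|\,dP$. The resulting weights form a full old weighting. Lemma 1 now gives $\int\Xi(F_z)\,P(dz)\to0$. ∎

**Lemma 3.** *Let the teacher be memoryless with $s_n\to\infty$. Consider a sequence of triples $t_1<t_2<t_3$ such that $t_1\to\infty$, both $\rho_{t_1}$ and $\rho_{t_2}$ tend to zero, and both $\lambda_{t_2}-\lambda_{t_1}$ and $\lambda_{t_3}-\lambda_{t_2}$ tend to infinity in $P$-measure. Then there are $a<b$ and a subsequence along which $\mathbb E\,H(B_{t_a})H(B_{t_b})\to0$.*

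**Proof.** Let $\mathcal A_{ab}$ be the array of the trials $i<t_3$ in which $i$ is old if $T_i<t_a$, new if $t_a\le T_i<t_b$, and absent otherwise. In this array $B=B_{t_a}$ and $B+C=B_{t_b}$. All three sequences of arrays are balanced. We first show that they may be assumed regular.

Suppose that $\liminf_i\mathbb P(T_i=\infty)=0$. Since $t_1\to\infty$, we can choose $L\to\infty$ trials for which the sum of the probabilities $\mathbb P(T_i\ge t_1)$ tends to zero. Redefine $T_i=i$ for these trials. This changes the three bags only on an event of probability $o(1)$, and it changes each $\lambda_{t_a}$ by $o(1)$ in $L^1(P)$.

Otherwise there is $\gamma_0>0$ such that $\mathbb P(T_i=\infty)\ge\gamma_0$ for all $i$ outside a fixed finite set. Summing over those $i$, we have in each of the three arrays
$$\Xi\approx\sum_i[p_i/s]\,\Xi_i\approx\Big[\sum_ip_i/s\Big]\Xi\approx\theta\,\Xi.$$
The first step is (3) with $\psi_i=\mathbf 1\{i\text{ is old}\}/s$. The second is (5) with $w_i=p_i(z)/s$, whose bound has integral at most $(\gamma_0s)^{-1/2}$. The third follows from balance. Since $\|\theta^L\Xi-\Xi\|\le L\|\theta\Xi-\Xi\|$, we can add a slowly growing number $L$ of fictitious trials, disclosed at the start, and change each of the three laws by only $o(1)$.

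Neither modification affects the hypotheses or the conclusion. So assume that there are $L\to\infty$ trials that are sure in all three arrays.

Choose full weightings $w^{12}$ and $w^{23}$ for the events $\{t_1\le T_i<t_2\}$ and $\{t_2\le T_i<t_3\}$. Let $\gamma\to0$ so slowly that $\gamma L\to\infty$ and $\sup\psi/\gamma\to0$ for both weightings. Call trial $i$

- *early* if $\mathbb P(T_i<t_1)\ge\gamma$;
- *late* if it is not early and $\mathbb P(T_i\ge t_3)\ge\gamma$;
- *middle* otherwise.

In all three arrays, (6) applies to the early trials and (5) to the late ones. Let $m$ be the number of middle trials, and let $\beta=\int\sum_{i\text{ late}}w_i^{12}\,dP$. After passing to a subsequence, one of three cases holds.

*Case 1: $m\to\infty$.* In $\mathcal A_{13}$ take $\psi=1/m$. Let $E_i$ be the event that $i$ is new if $i$ is a middle trial, and the empty event otherwise. This is a full new weighting. By (7), condition (8) holds with $\Theta=\Xi_j$ for a middle trial $j$.

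*Case 2: $m$ is bounded and $\beta\to0$.* In $\mathcal A_{12}$ the weighting $w^{12}$ gives integrated weight $1-o(1)$ to the early trials. By (6), condition (8) holds with $\Theta=\Xi_0$.

*Case 3: $m$ is bounded and $\beta$ is bounded away from zero.* Work in $\mathcal A_{23}$, where the restriction of $w^{12}$ to the late trials is an old weighting. Apply Lemma 1 and (5) to this weighting, with trial 0 removed from the array. They give $\beta\|\theta\,\Xi_0-\Xi_0\|\to0$. Since $\theta\,\Xi_0=\Xi$, we have $\Xi\approx\Xi_0$. The middle trials have total weight $o(1)$ under $w^{23}$. Hence (5) and (6) show that $w^{23}$ satisfies (8) with $\Theta=\Xi$.

In each case Lemma 2 applies to one of the three arrays. ∎

### 3.2 Proof of Theorem 1

**Sufficiency.** Regard $H_n=H(B_n)$ as vectors of norm at most 1 in $L^2$. Suppose that $\|N^{-1}\sum_{n\le N}H_n\|_2\ge c>0$ for infinitely many $N$. For such an $N$ let $v$ be the unit vector in the direction of this average. At least $cN/2$ indices $n\le N$ satisfy $\langle H_n,v\rangle\ge c/2$. By (R) there is a sequence $\eta_N\to0$ such that, for large $N$, at least $cN/3$ of these indices also satisfy $\rho_n\le\eta_N$.

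Make these indices the vertices of a graph, joining $m$ and $n$ when $\langle H_m,H_n\rangle\ge c^2/8$. Fix an integer $r\ge8/c^2$. The sum of any $r$ of the vectors has squared norm at least $r^2c^2/4$, and the diagonal terms contribute at most $r\le r^2c^2/8$. So any $r$ vertices span an edge. By Ramsey's theorem there is $K$, depending only on $c$, such that any $K$ vertices span a triangle.

List the vertices in increasing order and take every $\lfloor cN/(3K)\rfloor$th one until $K$ have been taken. They contain a triangle $t_1<t_2<t_3$. As $N\to\infty$ we have $t_1\to\infty$ and $\rho_{t_1},\rho_{t_2}\to0$, and eventually $t_2/t_1$ and $t_3/t_2$ are both at least $1+c/(4K)$. By (F), Lemma 3 applies. But all three inner products are at least $c^2/8$, a contradiction. By (2), $\Gamma^T$ is calibrated in probability.

**Necessity of (R).** Put $Q_n(A)=s_n^{-1}\int_A\lambda_n\,dP$. The count $B_n(A)$ is a sum of independent indicators, with mean $s_nQ_n(A)$ and variance at most $s_n$.

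For each integer $k\ge0$ choose $n(k)$ minimising $|s_n-k|$, and set
$$A_k=\{z:\lambda_{n(k)}(z)<s_{n(k)}\},\qquad \alpha(B,z)=\mathbf 1\{z\in A_{|B|}\}.$$
If $|k-s_n|\le s_n^{2/3}$, then the monotonicity of $\lambda_n$ in $n$ gives
$$\int|\lambda_{n(k)}-\lambda_n|\,dP=|s_{n(k)}-s_n|\le2s_n^{2/3}.$$
So $P(A_k)-Q_n(A_k)=\rho_n/2+o(1)$, uniformly over these $k$.

With probability tending to one, $k=|B_n|$ lies in this range. Chebyshev's inequality and a union bound over the $O(s_n^{2/3})$ values in the range show that
$$q:=\frac{B_n(A_k)+1}{k+1}=Q_n(A_k)+o(1)\quad\text{in probability.}$$

A test example in $A_k$ has p-value $\tau q$, so it causes an error with probability $f_1=\min(1,\delta/q)$. Any other test example has p-value at most $q+\tau(1-q)$. It causes an error with probability at least $f_0=(\delta-q)^+/(1-q)$, which we read as 0 if $q=1$. Considering $q\ge\delta$ and $q<\delta$ separately, we find
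$$qf_1+(1-q)f_0=\delta,\qquad \min(\delta,1-\delta)\le f_1-f_0\le1.$$
Hence $H(B_n)\ge(P(A_k)-q)(f_1-f_0)$, and
$$\mathbb E H(B_n)\ge\tfrac12\min(\delta,1-\delta)\,\rho_n-o(1).$$
If (R) fails, this TCM is not calibrated in probability.

**Necessity of (F).** We use a variant of the modular-sum construction of Bian and Barber [2]. Let $A$ be the union of disjoint sets $A^+$ and $A^-$, each of probability $a/2$. Define the *parity TCM* by
$$\sigma(B)=(-1)^{B(A^-)},\qquad \alpha(B,z)=\sigma(B)\mathbf 1_A(z).$$
In the bag $B+z$, the elements of $A^\pm$ have score $\pm\sigma(B+z)$ and all other elements have score 0. If $z\in A$, the score of $z$ itself equals $\sigma(B)$.

Suppose that $a<\min(\delta,1-\delta)$, that $|B|\to\infty$, and that $B(A^\pm)/|B|\to a/2$. Eventually a test example in $A$ always causes an error if $\sigma(B)=1$, and never does if $\sigma(B)=-1$. A test example outside $A$ causes an error with probability $(\delta-a/2)/(1-a)+o(1)$. Therefore
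$$H(B)=\tfrac a2\,\sigma(B)+o(1).\tag{9}$$

Now let (R) hold and (F) fail. There are $c>1$, $M<\infty$ and $n_j\to\infty$ such that, with $n_j'=\lceil cn_j\rceil$, the sets $\{\lambda_{n_j'}-\lambda_{n_j}\le M\}$ have probability bounded away from zero. Since $P$ has no atoms, they contain sets $A_j=A_j^+\cup A_j^-$ as above, with a common $a>0$ satisfying $a<\min(\delta,1-\delta)$ and $aM\le1/2$.

Pass to a subsequence for which the intervals $[s_{n_j}/2,\,2s_{n_j'}]$ are disjoint. When $|B|$ lies in the $j$th interval, let $\alpha(B,z)$ be the parity strangeness measure of $A_j$, with sign function $\sigma_j$. For other sizes let $\alpha=0$.

By (R), the average of $\rho_n$ over $n_j\le n\le n_j'$ tends to zero. Chebyshev's inequality and (9) then show that the average of $\mathbb E|H(B_n)-a\sigma_j(B_n)/2|$ over this window tends to zero. The expected number of examples in $A_j$ with $n_j\le T_i<n_j'$ is at most $aM\le1/2$. So with probability at least $1/2$ the sign $\sigma_j(B_n)$ is constant throughout the window.

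The average of $H(B_n)$ over the window therefore exceeds $a/4$ in absolute value with probability at least $1/2-o(1)$. The window has length proportional to $n_j'$, so by (2) this rules out calibration in probability. ∎

### 3.3 Proof of Theorem 2

For a homogeneous teacher $\lambda_n(z)/n\to\pi(z)$ boundedly. If $\pi$ is not almost everywhere constant, (R) fails, and Theorem 1 supplies a TCM that is not calibrated.

Suppose that $\pi$ is a positive constant. We adapt the backward argument of [11]. Fix $l$ with $\pi_l=\mathbb P(D_1\le l)>0$, and call trial $i$ *prompt* if $D_i\le l$. Condition on the set of prompt trials and on the pairs $(z_i,D_i)$ of all other trials. The pairs of the prompt trials remain i.i.d.

For prompt $n$ put
$$I_n=\{n\}\cup\{i:1\le i<n-l,\ i\text{ is prompt}\}.$$
Let $\mathcal G_n$ be the $\sigma$-algebra of events that are determined by the prompt pairs and are invariant under permutations of the pairs indexed by $I_n$. Every trial in $I_n\setminus\{n\}$ is disclosed before trial $n$, whichever prompt pair it holds. So these permutations leave $B_n+z_n$ unchanged, and
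$$\mathbb E\big(h(B_n,z_n)\mid\mathcal G_n\big)=\frac1{|I_n|}\sum_{i\in I_n}h(B_n+z_n-z_i,z_i).$$
By (1), the absolute value of this expression is at most $(|B_n|+1-|I_n|)/|I_n|$. By the strong law of large numbers, the upper limit of this bound is at most $(\pi-\pi_l)/\pi_l$.

Let $d_n=h(B_n,z_n)-\mathbb E(h(B_n,z_n)\mid\mathcal G_n)$ for prompt $n$, and $d_n=0$ otherwise. If $n$ and $n'>n+l$ are prompt, then $I_n\subseteq I_{n'}\setminus\{n'\}$. Hence $d_{n'}$ is $\mathcal G_n$-measurable and $\mathbb E\,d_nd_{n'}=0$. It follows that
$$\mathbb E\Big(\sum_{n\le N}d_n\Big)^2\le4(2l+1)N.$$
The Borel–Cantelli lemma gives $N^{-1}\sum_{n\le N}d_n\to0$ almost surely along the squares. The terms are bounded, so the same holds along all $N$. Removing the conditioning, and using the fact that prompt trials have density $\pi_l$, we get
$$\limsup_N\Big|\frac1N\sum_{n\le N}\mathbf 1\{D_n\le l\}\,h(B_n,z_n)\Big|\le\pi-\pi_l\quad\text{a.s.}$$

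Given the trials before $n$, the $n$th summand has expectation $\int\mathbb P(D_1\le l\mid z_1=z)\,h(B_n,z)\,P(dz)$. Since $\pi$ is constant, this differs from $\pi H(B_n)$ by at most $\pi-\pi_l$. The martingale strong law gives
$$\limsup_N\Big|\frac1N\sum_{n\le N}H(B_n)\Big|\le\frac{2(\pi-\pi_l)}\pi\quad\text{a.s.}$$
Let $l\to\infty$ and use (2). ∎

### 3.4 Proof of Theorem 3

**(a)** Assume $|\ell|\le1$. The bag $B_n$ consists of the $z_{n-d}$ with $1\le d<n$ and $d\notin\mathcal D_n$. The finite set $\mathcal D_0$ takes countably many values. So for each $\varepsilon>0$ there are $M$ and a subset of $\{1,\dots,M\}$, determined by $\zeta_{-M},\dots,\zeta_M$, that equals $\mathcal D_0$ with probability at least $1-\varepsilon$.

Replace each $\mathcal D_n$ by the corresponding shift of this subset. By the ergodic theorem, this changes $B_n$ on a set of trials of upper density at most $\varepsilon$. It therefore suffices to treat the modified bags. For $n>M$ they have the form
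$$B_n=S_{n-M-1}+R_n,\qquad R_n=\{z_{n-d}:1\le d\le M,\ d\notin\mathcal D_n\},$$
where $R_n$ is determined by $\zeta_{n-M},\dots,\zeta_{n+M}$.

Let $Y_l$ be a bag of $l$ further independent examples. We claim that there is a sequence $\varepsilon_L\to0$ such that, for all measurable $g$ with $|g|\le1$,
$$\Big|\frac1L\sum_{l=0}^{L-1}\big(\mathbb E\,g(Y_l+R_0,z_0,\tau_0)-\mathbb E\,g(Y_{l+M},z_0,\tau_0)\big)\Big|\le\varepsilon_L.\tag{10}$$

To prove the claim, fix $J\subseteq\{1,\dots,M\}$ and put $r=M-|J|$. On the event $\mathcal D_0=J$, the bag $Y_l+R_0$ equals
$$V=Y_l+\{z_{-d}:1\le d\le M,\ d\notin J\}.$$
The bag $V$ consists of $l+r$ i.i.d. examples and is independent of $(z_0,\tau_0)$. By symmetry, $\mathbb P(\mathcal D_0=J\mid V,z_0,\tau_0)$ is the average, over all ordered $r$-tuples of distinct elements of $V$, of a $[0,1]$-valued function of the tuple and of $(z_0,\tau_0)$.

Given $(z_0,\tau_0)$, the mean of this average is $f_J=\mathbb P(\mathcal D_0=J\mid z_0,\tau_0)$. For $l\ge1$ its variance is at most $M^2/l$, because at most this fraction of the pairs of tuples overlap. Hence, uniformly in $g$ as $l\to\infty$,
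$$\mathbb E\,g(Y_l+R_0,z_0,\tau_0)=\sum_J\mathbb E\big[f_J\,g(Y_{l+M-|J|},z_0,\tau_0)\big]+o(1).$$
Now average over $l<L$. Shifting $l$ by $|J|$ changes the $J$th average by at most $2M\,\mathbb E f_J/L$, and $\sum_Jf_J=1$. This proves (10).

Cut the trials into blocks of length $L+2M$. In the block that follows trial $b$, sum the differences
$$\ell(B_n,z_n,\tau_n)-\ell(S_{n-1},z_n,\tau_n)$$
over the $L$ trials $n=b+M+1+l$ with $0\le l<L$. This sum is determined by the $\zeta_i$ up to the end of the block. Apply (10) with $g(Y,z,\tau)=\ell(S_b+Y,z,\tau)$. It shows that the expectation of the sum, given all $\zeta_i$ with $i\le b$, is at most $L\varepsilon_L$ in absolute value.

By the martingale strong law for the block sums, the absolute value of the average in the theorem has upper limit at most $\varepsilon_L+4M/L$ almost surely. Let $L\to\infty$. The remaining assertions follow by taking for $\ell$ the indicator of an uncertain prediction or of an error.

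**(b)** Let $x_i$ have the given distribution. Let $\mathbf Y=\{0,1\}$, let $y_i=0$ always, and put $D_i=x_i$. Call a bag $B$ *marked* if it contains an object $x\ge2|B|$, and set
$$\alpha(B,(x,y))=y\,\mathbf 1\{B\text{ is marked}\}.$$
If the training bag $B$ is unmarked, both labels have p-value $\tau$, so the prediction is uncertain exactly when $\tau>\delta$. If it is marked, the label 1 has p-value $\tau/(|B|+1)$, so the prediction is not uncertain once $|B|\ge1/\delta$.

All objects in $B_n$ are less than $n$. Also $|B_n|/n\to1$ almost surely, because the delays are finite. Thus $B_n$ is eventually unmarked, and $\mathrm{Unc}_n(\Gamma^T)/n\to1-\delta$.

Since the mean is infinite, for every integer $K$ we almost surely have $x_i\ge2Ki$ for infinitely many $i$. For each such $i$, the bag $S_n$ is marked whenever $i\le n\le Ki$. Hence $\liminf_n\mathrm{Unc}_n(\Gamma)/n\le1/K$ for every $K$. ∎

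## 4 Remarks on the conditions of the theorems

**Blind teachers.** Here $\lambda_n$ is the constant $s_n$, so (R) holds automatically. If one label arrives at each of the trials $n_1<n_2<\cdots$, then (F) is equivalent to $n_{k+1}/n_k\to1$. This recovers the criterion of [7].

**Sublinear delays.** Suppose the teacher is memoryless and $D_i/i\to0$ in probability. Then $s_n/n\to1$. Since $\lambda_n\le n$, it follows that $\lambda_n/n\to1$ in $L^1(P)$, and both (R) and (F) hold. So all TCMs remain calibrated in probability, however the delays depend on the examples.

**Freshness cannot be judged from the total feedback.** Let $P$ have no atoms and two equally likely labels. The teacher selects example $i$ with probability $(\ln i)/i$. It discloses a selected label 0 at once, and a selected label 1 at the next power of two. Then $\lambda_n\sim\frac12\ln^2n$ uniformly, so (R) holds. The number of trials with feedback between $n$ and $cn$ also tends to infinity in probability. But (F) fails on the examples with label 1, and some TCM is not calibrated.

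**Heavy tails.** Suppose that in Theorem 3(b) we have $\mathbb P(D_1\ge d)\ge d^{-b}$ for some $b\in(0,1)$ and all large $d$. For large $n$, the bag $S_n$ is unmarked with probability at most $\exp(-n(2n)^{-b})$, which is summable. The delays then raise the limiting rate of uncertain predictions from 0 to $1-\delta$. By Theorem 2, calibration is unaffected.

**Stationarity is needed in Theorem 3(a).** Take the parity TCM with $A=\mathbf Z$ and $\delta<1/2$, and call the examples in $A^-$ negative. The calculation leading to (9) now gives $H(B)=\delta\sigma(B)+o(1)$. Let the teacher hold the first, third, fifth, … negative example until the next negative example arrives, and disclose everything else at once. At most one label is ever outstanding. Yet $\sigma(B_n)=1$ for all $n$, and by (2) the error rate tends to $2\delta$.

**Finite backlog cannot be weakened to finite delays.** Keep the same TCM, and let the teacher toss a fair coin for each negative example. On heads it puts the example on a stack. On tails it discloses the example together with the top of the stack, if there is one. Other examples are disclosed at once. This is the bracket matching of Meshalkin [6]; see also [4].

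The teacher is stationary, and its delays are finite because the walk that counts heads minus tails is recurrent. In particular $|B_n|/n\to1$, so $H(B_n)=\delta\sigma(B_n)+o(1)$. The sign $\sigma(B_n)$ changes only when the walk reaches a new minimum. By the arcsine law, with probability tending to $1/2$ this does not happen between trials $N$ and $2N$. By (2), calibration fails even in probability. Thus the absence of memory in Theorem 2 is also essential.

**Two times are not enough in Lemma 3.** Consider an array with $k^2$ sure trials, $k$ trials that are old if negative and new otherwise, and $k$ trials that are new if negative and absent otherwise. The sequence is regular and balanced, and the expected amount of new feedback is $k$ at every point. Nevertheless
$$B(A^-)+(B+C)(A^+)=k^2+k.$$
With probability tending to one, $|B|<k^2+k<|B+C|$. Let a TCM use the parity of $A^-$ for bags smaller than $k^2+k$ and the parity of $A^+$ for larger ones. Then $|\mathbb E\,H(B)H(B+C)|\to\delta^2$.

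**Mode of convergence.** Theorem 1, like the criterion of [7], concerns convergence in probability. We have proved almost sure calibration only for the teachers of Theorems 2 and 3(a).
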